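# An infeasible active set method with equality constraints: sharp conditions for finite termination

Claude

*Autonomous unpublished manuscript*

**Key words:** Primal-dual active set method, simplex constraint, cycling.
**AMS Subject Classification:** 90C20, 90C33, 65K05.

**Abstract.** The infeasible active set method of Kunisch and Rendl solves strictly convex quadratic problems with one-sided bounds whenever the Hessian is well enough conditioned, regardless of the dimension. We ask what remains of this when linear equations are added. For independent equations with a strictly feasible point, the iteration is well defined for all objectives exactly when the feasible set is, up to scaling, a product of simplices and an orthant. On the standard simplex in $\mathbb R^n$, $n\ge3$, it terminates from every nonempty inactive set if the condition number is at most $1+n^{-1/6}$. The infimum of the condition numbers at which it can cycle is $1+(2^{13/6}+o(1))\,n^{-1/6}$. Thus a single equation permits cycles with Hessians arbitrarily close to the identity. For the other products, with a fixed number of equations and a large simplex factor, we determine the distance of the threshold from 1 up to constant factors. The exponent $1/6$ becomes $1/4$ when one nonnegative variable is added, and $1/2$ for two simplices of equal size.

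## 1 Introduction

We study the problem

$$(P)\qquad \min J(x):=\tfrac12x^TQx+d^Tx\quad\text{over}\quad X:=\{x\in\mathbb R^n: Rx=r,\ x\ge0\}.$$

Here $Q$ is symmetric positive definite, $R$ is a $p\times n$ matrix of rank $p\geq 1$, and $X$ contains a strictly positive point.

For problems without equations, Kunisch and Rendl [10], building on [3], analysed a method that guesses the active set, solves the resulting linear system, and exchanges all indices of the wrong sign. Each of their conditions (C1) and (C2) guarantees termination. Both hold when $\operatorname{cond}(Q)$ is below an absolute constant larger than 1. Other dimension-free conditions are $\|Q-\mathrm{Id}\|<1/2$, see Barrios et al. [1], and the M-matrix property, see Hintermüller, Ito and Kunisch [7]. Without such conditions the method can cycle [2, 6], and safeguarded variants have been developed [6, 8, 9].

Less is known in the presence of equations. It is observed in [10, Section 3.3] that the linear systems may become singular, but that the constraint $\sum_ix_i=1$ avoids this difficulty. The method is then applied successfully to projections onto polytopes [10, Section 4.5]. It is also used for phase field problems with a volume constraint [4]. Schmelzer and Stoll discuss the loss of rank under general constraints [14] and study a safeguarded method for (P), assuming that no rank is lost [13]. The global results we know for the unmodified iteration on a simplex concern diagonal $Q$. In that case it is Michelot's algorithm [11], or Newton's method for the multiplier [5], and it always terminates.

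So the method terminates on the simplex if $Q=\mathrm{Id}$, and on the orthant if $Q$ is near $\mathrm{Id}$. Does it terminate on the simplex if $Q$ is near $\mathrm{Id}$? We show that the answer depends on the dimension, and we determine how.

We first prove that the iteration is well defined for all objectives if and only if the equations can be brought into the form

$$\sum_{i\in N_j}x_i=1\quad(j=1,\dots,p),\qquad N_1,\dots,N_p\ \text{disjoint}.\tag{1}$$

For such $X$, let $\kappa^*(X)$ be the infimum of $\operatorname{cond}(Q)$ over all instances and starting sets for which the method does not stop. Our main result concerns the standard simplex $\Delta_n$:

$$\kappa^*(\Delta_n)=1+\bigl(2^{13/6}+o(1)\bigr)\,n^{-1/6}\qquad(n\to\infty).\tag{2}$$

The cycles that we construct satisfy both (C1) and (C2).

For every other $X$ of the form (1), let $n_1\ge n_2$ be the two largest block sizes, with $n_2:=1$ if $p=1$. Blocks of size one are fixed variables and are assumed to have been removed. There are absolute constants $c_0,C_0>0$ such that, for all sufficiently large $n_1$,

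$$c_0\,p^{-1/2}(n_1n_2)^{-1/4}\ \le\ \kappa^*(X)-1\ \le\ C_0\,(n_1n_2)^{-1/4}.\tag{3}$$

The exponents can be understood as follows. If a multiplier rises by $\delta$, about $n$ variables can be released at once, causing a step of length about $\delta\sqrt n$. A cycle arises if this step makes the multiplier rise again. On a single simplex the feedback has to pass through $Q-\mathrm{Id}$ three times. With an additional variable two passes suffice, and between two large simplices one pass raises the other multiplier.

Section 2 describes the algorithm and characterizes (1). Section 3 contains the termination results, and Section 4 the matching cycles. In Section 5 we note that a standard modification of the update removes the dependence on the dimension.

**Notation.** We put $N=\{1,\dots,n\}$. For $L\subseteq N$, the vector $x_L$ is the restriction of $x$ to $L$, the matrix $R_L$ consists of the columns of $R$ in $L$, and $e_L$ is the indicator vector of $L$. We write $e=e_N$ and $e_i=e_{\{i\}}$. The positive part $[x]_+$, the negative part $[x]_-=[-x]_+$ and $|x|$ are taken componentwise. Unmarked norms are Euclidean or spectral. Constants hidden in $O(\cdot)$ are absolute.

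## 2 The Algorithm

Given an inactive set $I\subseteq N$ and its complement $A$, the method solves

$$KKT(I)\qquad Qx+d-R^T\lambda-s=0,\quad Rx=r,\quad x_A=0,\quad s_I=0.$$

This system is nonsingular exactly when $R_I$ has rank $p$. We then call $I$ *regular*. The solution is optimal if $x\ge0$ and $s\ge0$. Otherwise the next active set is $\{i:x_i<0\text{ or }s_i>0\}$. This is the rule of [10], written for lower bounds. Table 1 expresses it through $z=x-s$.

| Input: $Q,d,R,r$ and a regular set $I$ |
|---|
| 1. Solve $KKT(I)$. If $x\ge0$ and $s\ge0$, stop. |
| 2. Put $z=x-s$, replace $I$ by $I^+=\{i:z_i\ge0\}$, and go to 1. |

Table 1: The algorithm.

The sequence of sets does not change under row operations on $(R,r)$, positive scalings of the variables, or multiplication of $J$ by a positive constant.

**Theorem 2.1** *The following are equivalent.*

*(a) For all $Q\succ0$, all $d$ and all regular $I$, the set $I^+$ is regular.*

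*(b) For $Q=\mathrm{Id}$, $I=N$ and all $d$, the set $I^+$ is regular.*

*(c) Row operations and a positive scaling of the variables bring $Rx=r$ into the form (1).*

**Proof.** Under (1), a set is regular if and only if it meets every block. Every iterate has a positive entry in each block, and its index lies in $I^+$. Hence (c) implies (a), which implies (b).

Assume (b). Call $(R,r)$ a *basic form* if $p$ of the columns of $R$ form an identity matrix. We claim that $R\ge0$ in every basic form.

Suppose that row $j$ has a negative entry, and let $C$ be its support. The row also has an entry 1, so equation $j$ has a solution with $x_C<0$. The other equations can be solved for their basic variables, which lie outside $C$. This gives a point $x$ with $Rx=r$ and $x_C<0$. It solves $KKT(N)$ for $Q=\mathrm{Id}$ and $d=-x$. Then $I^+\cap C=\emptyset$, so row $j$ of $R_{I^+}$ vanishes, contradicting (b).

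If a column of a basic form had two positive entries, pivoting on one of them would give a basic form with a negative entry. The rows therefore have disjoint supports. Strict feasibility gives $r>0$, and scaling yields (1). ∎

From now on $X$ has the form (1), and $\operatorname{cond}(Q)$ refers to these coordinates. The block sizes $n_j=|N_j|$ satisfy $n_1\ge\dots\ge n_p\ge2$. The set of variables that occur in no equation is denoted by $N_0$. Starting sets are always regular.

## 3 Convergence Analysis

### 3.1 Consecutive Iterations

After scaling $J$ we may write

$$Q=\mathrm{Id}+E,\qquad \varepsilon:=\|E\|=\frac{\operatorname{cond}(Q)-1}{\operatorname{cond}(Q)+1},\qquad \theta:=\frac{\varepsilon}{1-\varepsilon}=\frac{\operatorname{cond}(Q)-1}{2}.$$

A run that does not stop becomes periodic. Throughout this section we consider such a *cycle* $(I^k,x^k,\lambda^k,s^k)_{k\in\mathbb Z}$ and derive lower bounds on $\varepsilon$. We have

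$$z^k=R^T\lambda^k-d-Ex^k,\tag{4}$$

and $x^k$ equals $z^k$ on $I^k$ and vanishes elsewhere. Put

$$u^k=x^{k+1}-x^k,\qquad\delta^k=\lambda^{k+1}-\lambda^k,\qquad v^k=[z^k]_+-x^k=[x^k]_-+[s^k]_-.$$

The vector $v^k$ measures infeasibility, so it is nonzero on a cycle. It equals $|z^k|$ on the symmetric difference of $I^k$ and $I^{k+1}$ and vanishes elsewhere. Consequently

$$0\le v^k\le|z^k-z^{k-1}|,\qquad [s^k]_-\le[z^k-z^{k-1}]_+.\tag{5}$$

Let $P^k$ be the coordinate projection onto $I^{k+1}$. Since $x^{k+1}=P^kz^{k+1}$ and $[z^k]_+=P^kz^k$,

$$u^k=v^k+P^k(z^{k+1}-z^k)=v^k+P^k(R^T\delta^k-Eu^k).\tag{6}$$

When a block $B=N_j$, $j\geq1$, is fixed, we also write $\lambda^k,\delta^k$ for the $j$th components and put $m_k=|B\cap I^{k+1}|\ge1$. Summing (6) over $B$ gives

$$m_k\delta^k+\|v^k_B\|_1=e_{B\cap I^{k+1}}^TEu^k\le\sqrt{m_k}\,\|(Eu^k)_B\|.\tag{7}$$

We call $k$ an *ascent* of the block if $\delta^k>0$.

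Note that $u^k\neq0$. Otherwise (6), read in each block at an index with $x^k_i>0$, would give $\delta^k=0$ and then $v^k=0$.

### 3.2 Explicit Conditions for Finite Termination

As in [10, Lemma 3.1], we begin with the change of the objective. Summing over one period, define

$$U^2=\sum_k\|u^k\|^2>0,\qquad W^2=\sum_k\|[\delta^k]_+\|^2.$$

**Lemma 3.1** *Every cycle satisfies $(1-3\varepsilon)U\le\sqrt{n_1}\,W$ and $W\le\varepsilon U$.*

**Proof.** The second inequality follows from (7). For the first, put $g=[s^k]_-$. We have $Ru^k=0$ and $(s^k)^Tx^k=g^Tx^k=0$. Moreover $s^k=-g$ on $I^{k+1}$. Therefore

$$J(x^{k+1})-J(x^k)=\tfrac12(u^k)^TQu^k-g^Tu^k.$$

The entries of $u^k$ sum to zero on each block, so $\|[u^k_{N_j}]_+\|_1\le\frac12\sqrt{n_j}\|u^k_{N_j}\|$. With (4) and (5) this gives

$$g^Tu^k\le g^T[u^k]_+\le\Bigl(\tfrac12\sqrt{n_1}\,\|[\delta^{k-1}]_+\|+\varepsilon\|u^{k-1}\|\Bigr)\|u^k\|.$$

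Summation over a period yields $\frac12(1-\varepsilon)U^2\le\frac12\sqrt{n_1}\,WU+\varepsilon U^2$. ∎

On a single simplex, the ascents are much smaller than (7) suggests.

**Lemma 3.2** *Let $X=\Delta_n$ and let $k$ be an ascent. Then $\|u^k\|\le\|v^k\|/(1-\varepsilon)$, $m_k>\theta^{-2}$, and*

$$\delta^k\le\frac{\theta^2}4\Bigl([\delta^{k-2}]_++2\theta\|u^{k-1}\|+\varepsilon\theta\|u^{k-2}\|\Bigr).\tag{8}$$

**Proof.** Outside $I^{k+1}$ we have $u^k=-x^k\ge0$, so $e_{I^{k+1}}^Tu^k\le0$. The inner product of (6) with $u^k$ therefore gives $\|u^k\|^2\le\|u^k\|\|v^k\|+\varepsilon\|u^k\|^2$. This is the first claim. Now (7) shows

$$0<\delta^k\le\frac{\theta\|v^k\|}{\sqrt{m_k}}-\frac{\|v^k\|_1}{m_k}\le\frac{\theta^2\|v^k\|^2}{4\|v^k\|_1}\le\frac{\theta^2}4\|v^k\|_\infty.\tag{9}$$

Since $\|v^k\|\le\|v^k\|_1$, positivity forces $m_k>\theta^{-2}$.

By (5), $\|v^k\|_\infty\le|\delta^{k-1}|+\varepsilon\|u^{k-1}\|$. If $k-1$ is an ascent, then $\delta^{k-1}\le\varepsilon\theta\|u^{k-1}\|$ by (7) and $m_{k-1}>\theta^{-2}$.

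Suppose instead that $\delta^{k-1}\le0$. On $I^{k+1}$ we have

$$z^{k-1}-z^k\le[s^{k-1}]_-+|u^{k-1}|.$$

For indices in $I^k$ this follows from (6), and for the others the left side is negative. By (4) and (5) we obtain, on $I^{k+1}$,

$$|\delta^{k-1}|\,e\le[\delta^{k-2}]_+e+|Eu^{k-2}|+|u^{k-1}|+|Eu^{k-1}|.$$

Averaging over these more than $\theta^{-2}$ indices gives

$$|\delta^{k-1}|\le[\delta^{k-2}]_++\theta(1+\varepsilon)\|u^{k-1}\|+\varepsilon\theta\|u^{k-2}\|.$$

This bound thus holds in both cases. Since $\varepsilon+\theta(1+\varepsilon)=2\theta$, inequality (8) follows from (9). ∎

**Theorem 3.3** *The algorithm stops for every $d$ and every starting set if either*

*(a) $X$ has the form (1) and $\operatorname{cond}(Q)<1+2/(2+\sqrt{n_1})$, or*

*(b) $X=\Delta_n$, $n\ge3$, and $\operatorname{cond}(Q)\le1+n^{-1/6}$.*

**Proof.** By Lemma 3.1, a cycle requires $\varepsilon\ge1/(3+\sqrt{n_1})$. This proves (a).

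For (b), inequality (8) and the triangle inequality give $(4-\theta^2)W\le\theta^3(2+\varepsilon)U$. A cycle therefore requires

$$(1-3\varepsilon)(4-\theta^2)\le\sqrt n\,\theta^3(2+\varepsilon).$$

Under the assumption, $\sqrt n\,\theta^3\le1/8$, $\theta<0.42$ and $\varepsilon<0.3$. The left side then exceeds $0.38$, and the right side is below $0.29$. ∎

### 3.3 The Range of a Multiplier

To obtain (2) and (3) we must compare iterates that are far apart in the cycle. Fix a block $B$ and define

$$D=\max_{k,l}\|x^k-x^l\|>0,\qquad D'=\max_{k,l}\|(x^k-x^l)_{N\setminus B}\|,\qquad\Lambda=\max_{k,l}(\lambda^k-\lambda^l).$$

To an ascent $k$ we assign the interval $[\lambda^k,\lambda^{k+1}]$. If $\Lambda>0$, then by periodicity these intervals cover $[\min_k\lambda^k,\max_k\lambda^k]$. We estimate the covered length by grouping the ascents according to $m_k$.

**Lemma 3.4** *Let $m\ge1$ be real.*

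*(a) For all $k,l$ and $L\subseteq B$, we have $\|(x^k-x^l)_L\|\le3\Lambda\sqrt{|L|}+3\varepsilon D$. For $L\subseteq N_0$ the bound is $3\varepsilon D$.*

*(b) If $k,l$ are ascents with $m_k,m_l\le2m$, then $\|u^k\|$ and $\|x^k-x^l\|$ are $O(\Lambda\sqrt m+\varepsilon D+D')$.*

*(c) The union of the intervals of all ascents with $m_k\ge m$ has length $O(\varepsilon D/\sqrt m)$. Its length is also*

$$O\Bigl(\varepsilon\Lambda\log(2|B|)+\frac{\varepsilon(\varepsilon D+D')}{\sqrt m}\Bigr).$$

**Proof.** (a) From $x^k=[z^k]_+-v^k$ and (5),

$$|x^k-x^l|\le|z^k-z^l|+|z^k-z^{k-1}|+|z^l-z^{l-1}|.$$

By (4), each of the three differences is, on $B$, a constant of modulus at most $\Lambda$ plus a vector of norm at most $\varepsilon D$. On $N_0$ the constant is absent.

(b) Let $a=[x^k_B]_-$. By (7), $\|a\|_1\le\sqrt{2m}\,\varepsilon D$. By (5), $a\le(\Lambda e+|Eu^{k-1}|)_B$. Hence

$$\|a\|^2\le\Lambda\sqrt{2m}\,\varepsilon D+\varepsilon D\|a\|,$$

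so that $\|a\|=O(\Lambda\sqrt m+\varepsilon D)$. On $B\setminus I^{k+1}$ we have $u^k=a$, and on $B\cap I^{k+1}$ we apply (a). This bounds $u^k$, and in the same way $u^l$. Finally, $(x^{k+1}-x^{l+1})_B$ has at most $4m$ nonzero entries, so (a) applies to it as well.

(c) Consider ascents $k,l$ with $m\le m_k,m_l<2m$, and put $K=B\cap I^{k+1}$. Using (7) for $l$, we have

$$e_K^Tz^k=e_B^T[z^k]_+\ge1,\qquad e_K^Tz^l\le e_B^T[z^l]_+=1+\|v^l_B\|_1\le1+\varepsilon\sqrt{2m}\,\|u^l\|.$$

We subtract, insert (4), and add the bound $\delta^l\le\varepsilon\|u^l\|/\sqrt m$. This gives

$$\lambda^{l+1}-\lambda^k\le\frac{\varepsilon}{\sqrt m}\bigl(\|x^l-x^k\|+3\|u^l\|\bigr).$$

All intervals of this group therefore lie in a single interval of length at most $4\varepsilon D/\sqrt m$. By (b), its length is also $O(\varepsilon\Lambda+\varepsilon(\varepsilon D+D')/\sqrt m)$. Now sum over the groups belonging to $m,2m,4m,\dots$. At most $1+\log_2|B|$ of them are nonempty. ∎

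**Theorem 3.5** *There is an absolute constant $c_0>0$ such that, for $X$ of the form (1), the algorithm stops for every $d$ and every starting set whenever*

$$\operatorname{cond}(Q)\le1+c_0\,p^{-1/2}(n_1n_2)^{-1/4}.$$

*Here $n_2:=1$ if $p=1$.*

**Proof.** Suppose there is a cycle. We have $\varepsilon\le c_0p^{-1/2}(n_1n_2)^{-1/4}$.

By the first bound of Lemma 3.4(c) with $m=1$, every multiplier has range $O(\varepsilon D)$. Take $B=N_1$. Part (a), applied to the other blocks and to $N_0$, gives $D'=O(\varepsilon\sqrt{pn_2}\,D)$.

Since $\varepsilon\log(2n_1)=O(c_0)$, the second bound of (c) gives $\Lambda=O(\varepsilon^2\sqrt{pn_2}\,D)$ when $c_0$ is small. By (a) again,

$$D\le3\Lambda\sqrt{n_1}+3\varepsilon D+D'=O\bigl(\varepsilon^2\sqrt{pn_1n_2}+\varepsilon\sqrt{pn_2}\bigr)D=O(c_0^2+c_0)\,D.$$

This is impossible for small $c_0$. ∎

### 3.4 The Sharp Constant for the Simplex

One elementary inequality is still needed.

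**Lemma 3.6** *If the matrix with the two columns $\alpha,\beta\in\mathbb R^n$ has norm at most 1, then $\sum_i\beta_i^2|\alpha_i|\le1/\sqrt2$.*

**Proof.** All rows and columns have norm at most 1. If $\beta_i^2\le\frac12$ for all $i$, the sum is at most $\|\alpha\|\|\beta\|/\sqrt2$.

Otherwise, say $\beta_1^2>\frac12$, and put $t=(1-\beta_1^2)^{1/2}<1/\sqrt2$. Then $|\alpha_1|\le t$, and the sum is at most

$$(1-t^2)|\alpha_1|+t^2(1-\alpha_1^2)^{1/2}.$$

This expression increases with $|\alpha_1|$ on $[0,t]$. At $|\alpha_1|=t$ it equals $t|\beta_1|(t+|\beta_1|)\le\frac12\sqrt2$. ∎

**Theorem 3.7** *For every $\eta>0$ and all sufficiently large $n$, every cycle on $\Delta_n$ satisfies $n\varepsilon^6\ge128-\eta$.*

**Proof.** We may assume $n\varepsilon^6\le128$. Then $\varepsilon$ is small and $\varepsilon\log(2n)=O(\sqrt\varepsilon)$. Here $B=N$ and $D'=0$.

*Step 1: the range of $\lambda$.* Every ascent has $m_k>\theta^{-2}$ by Lemma 3.2. Lemma 3.4(c) with $m=\theta^{-2}$ therefore gives

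$$\Lambda=O(\varepsilon^3D).$$

Call an ascent *light* if $m_k<\varepsilon^{-4}$. Lemma 3.4 now has three consequences.

- (i) If $|L|\le\varepsilon^{-4}$, then $\|(x^k-x^l)_L\|=O(\varepsilon D)$ for all $k,l$.
- (ii) If $k,l$ are light ascents, then $\|u^k\|$ and $\|x^k-x^l\|$ are $O(\varepsilon D)$.
- (iii) The ascents that are not light cover a length $O(\varepsilon^{7/2}D)$.

Light ascents exist. Otherwise (iii) and Lemma 3.4(a) would give $D=O(\sqrt\varepsilon D)$.

Let $q$ be a light ascent with largest $\lambda^q$. Let $\Gamma$ be the largest value of $\delta^k$ over the light ascents. By (iii),

$$\Gamma':=\max_k\lambda^k-\lambda^q\le\Gamma+O(\varepsilon^{7/2}D).\tag{10}$$

Put $\rho=\max_k\|x^k-x^{q+1}\|$, so that $\rho\le D\le2\rho$.

*Step 2: a bound on $\rho$.* We show that

$$\rho\le\tfrac12\sqrt n\,\Gamma'+O(\varepsilon D).\tag{11}$$

Fix $k$, and put $L=I^{q+1}$ and $K=I^k\setminus L$. The difference $x^k-x^{q+1}$ is supported on $L\cup K$. Its part on $L$ has norm $O(\varepsilon D)$ by (i), and its part on $K$ is $x^k_K$. If $|K|\le|L|$, then (i) also bounds $x_K^k$.

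Suppose that $|K|>|L|$. The entries of $x^k-x^{q+1}$ sum to zero, so $|e_K^Tx^k|=O(\sqrt{|L|}\,\varepsilon D)$. Thus the component of $x^k_K$ along the constant vector has norm $O(\varepsilon D)$.

On $K$ we have $z^q<0\le z^{k-1}$, and hence by (4)

$$-\Gamma'e-|E(x^{k-1}-x^q)|\le z^q<0,\qquad x^k=z^q+(\lambda^k-\lambda^q)e-E(x^k-x^q).$$

Up to a vector of norm $2\varepsilon D$, the entries of $x^k_K$ therefore lie in an interval of length $\Gamma'$. The component orthogonal to the constant vector has norm at most $\frac12\sqrt n\,\Gamma'+2\varepsilon D$. This proves (11).

*Step 3: a bound on $\Gamma$.* Let $k$ be a light ascent. Put

$$v=v^k,\qquad \gamma=e_{I^{k+1}}/\sqrt{m_k},\qquad \beta=E\gamma.$$

By (6), (7) and Lemma 3.2, $\|u^k-v\|\le2\varepsilon\|u^k\|=O(\varepsilon\|v\|)$. We insert this into the identity in (7) and maximize over $m_k$ as in (9). Since $|\beta^Tv|\le\varepsilon\|v\|$, we obtain

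$$\delta^k\le\frac{\bigl(|\beta^Tv|+O(\varepsilon^2\|v\|)\bigr)^2}{4\|v\|_1}\le\frac{(\beta^Tv)^2}{4\|v\|_1}+O(\varepsilon^3\|v\|_\infty)\le\frac14\sum_i\beta_i^2v_i+O(\varepsilon^4D).$$

The last step uses the Cauchy–Schwarz inequality and $\|v\|_\infty\le\Lambda+\varepsilon D$.

Let $w=u^{k-1}-P^ku^{k-1}$. Then $w\perp\gamma$, and $\|u^{k-1}-w\|=O(\varepsilon D)$ by (i). Hence (5) gives

$$v_i\le|(Ew)_i|+O(\varepsilon^2D)\quad\text{for all } i.$$

By (ii), $\|x^k-x^{q+1}\|=O(\varepsilon D)$, so $\|w\|\le\|u^{k-1}\|\le\rho+O(\varepsilon D)$.

If $w\ne0$, then $w/\|w\|$ and $\gamma$ are orthonormal, and Lemma 3.6 applies to their images under $E/\varepsilon$. In either case $\sum_i\beta_i^2|(Ew)_i|\le\varepsilon^3\|w\|/\sqrt2$. We conclude that

$$\Gamma\le\frac{\varepsilon^3\rho}{4\sqrt2}+O(\varepsilon^4D).\tag{12}$$

Combining (10), (11) and (12) with $\sqrt n=O(\varepsilon^{-3})$ and $D\le2\rho$ gives

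$$1\le\frac{\sqrt n\,\varepsilon^3}{8\sqrt2}+O(\sqrt\varepsilon).$$

Since $(8\sqrt2)^2=128$, the theorem follows. ∎

## 4 Cycles

All our examples are small perturbations of a degenerate problem. Take $x^\circ\in X$ with support $G$, and let $d=-Qx^\circ+\tau c$ with $c\in\mathbb R^n$ and $\tau>0$. For $I\supseteq G$, the solution of $KKT(I)$ is $x=x^\circ+\tau\xi$, $z=x^\circ+\tau\zeta$, where, with a rescaled multiplier,

$$\zeta=R^T\lambda-c-E\xi,\qquad R\xi=0,\qquad\xi_I=\zeta_I,\qquad\xi_A=0.\tag{13}$$

This system does not depend on $\tau$. For sufficiently small $\tau$ we therefore have $I^+=G\cup\{i:\zeta_i\ge0\}$ for all $I\supseteq G$. It suffices to follow the signs of $\zeta$ outside $G$.

### 4.1 The Simplex

**Theorem 4.1** *For every $\eta>0$ and all sufficiently large $n$, there is an instance on $\Delta_n$ with $n\varepsilon^6=128+\eta$ for which the algorithm, started at $I=N$, enters a cycle of length three.*

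**Proof.** Define $\omega'>8$ by $2\omega'^2=128+\eta$, and fix $\omega\in(8,\omega')$. Put $\varepsilon=(2\omega'^2/n)^{1/6}$. Choose an integer $m=8\varepsilon^{-2}+O(1)$ with $n-m$ even, and let $M=(n-m-2)/2$. As $n\to\infty$,

$$\varepsilon^2m\to8,\qquad\varepsilon^3\sqrt M\to\omega'.$$

Partition $N$ into $\{1\}$, $\{2\}$, a set $G$ of size $m$, and sets $H_1,H_2$ of size $M$. The four vectors

$$h=\frac{e_{H_1}-e_{H_2}}{\sqrt{2M}},\qquad\gamma=\frac{e_G}{\sqrt m},\qquad f_\pm=\frac{e_2\pm e_1}{\sqrt2}$$

are orthonormal. We take $x^\circ=e_G/m$ and

$$E=\varepsilon\bigl(hf_-^T+f_-h^T+\gamma f_+^T+f_+\gamma^T\bigr),\qquad c=e_{H_2}-e_{H_1}+\omega\varepsilon^{-2}(e_1-e_2).$$

The extreme eigenvalues of $E$ are $\pm\varepsilon$.

Let $I\supseteq G$ be a union of parts of the partition. By uniqueness, $\zeta$ takes constant values $y_0,y_1,y_2$ on $G,H_1,H_2$. Write $\zeta_i=t_i/\varepsilon^2$ for $i=1,2$. A hat on one of these values means that it is replaced by zero if its part is active. Then (13) reads

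$$\begin{aligned}
y_0&=\lambda-\frac{\hat t_1+\hat t_2}{\varepsilon\sqrt{2m}},\qquad\qquad y_{1,2}=\lambda\pm\Bigl(1-\frac{\hat t_2-\hat t_1}{2\varepsilon\sqrt M}\Bigr),\\
t_{1,2}&=\varepsilon^2\lambda-\varepsilon^3\sqrt{m/2}\;y_0\pm\Bigl(\tfrac12\varepsilon^3\sqrt M(\hat y_1-\hat y_2)-\omega\Bigr),
\end{aligned}$$

together with

$$\varepsilon^2m\,y_0+\hat t_1+\hat t_2+\varepsilon^2M(\hat y_1+\hat y_2)=0.\tag{14}$$

If $I$ contains $H_1$, we divide (14) by $\varepsilon^2M$, which tends to infinity. The coefficients of these six equations then converge, and the limit system is

$$y_0=\lambda-\tfrac14(\hat t_1+\hat t_2),\qquad y_{1,2}=\lambda\pm1,\qquad t_{1,2}=\pm\bigl(\tfrac12\omega'(\hat y_1-\hat y_2)-\omega\bigr).$$

Its last equation is $\hat y_1+\hat y_2=0$ if $H_1\subseteq I$, and $8y_0+\hat t_1+\hat t_2=0$ if $H_1$ and $H_2$ are active.

For each set in Table 2 the limit system has a unique solution. The exact solutions therefore converge to the listed values.

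| $I$ | $\lambda$ | $y_1$ | $y_2$ | $t_1$ | $t_2$ | $I^+$ |
|---|---|---|---|---|---|---|
| $N$ or $N\setminus\{1\}$ | $0$ | $1$ | $-1$ | $\omega'-\omega$ | $\omega-\omega'$ | $G\cup H_1\cup\{1\}$ |
| $G\cup H_1\cup\{1\}$ | $-1$ | $0$ | $-2$ | $-\omega$ | $\omega$ | $G\cup\{2\}$ |
| $G\cup\{2\}$ | $\omega/8$ | $\omega/8+1$ | $\omega/8-1$ | $-\omega$ | $\omega$ | $N\setminus\{1\}$ |

Table 2: Limit values along the cycle.

The limits decide all signs except that of $y_1$ in the second row. There $y_0\to\omega/4-1$, and (14) gives

$$\varepsilon^2My_1\to-(2\omega-8-\omega)=8-\omega<0.$$

The last column is thus correct for large $n$. Each iterate has a primal or dual entry of strictly wrong sign, so none is optimal. ∎

Since $\operatorname{cond}(Q)-1=2\varepsilon/(1-\varepsilon)$ and $2\cdot128^{1/6}=2^{13/6}$, Theorems 3.7 and 4.1 together prove (2).

**Remark 4.2**

1. All signs in the cycle are strict, so it persists on an open set of data $(Q,d)$.

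2. The matrix $Q$ has unit diagonal, and its off-diagonal part has norm $\varepsilon$. For small $\varepsilon$ it satisfies (C1) and (C2) of [10]. Hence Theorem 3.4 of [10] does not extend to the simplex.

3. Restrict the example to the span of the orthonormal vectors $e_G/\sqrt m$, $e_{H_1}/\sqrt M$, $e_{H_2}/\sqrt M$, $e_1$, $e_2$. This gives the same cycle in five variables, for a single equation with coefficients $(\sqrt m,\sqrt M,\sqrt M,1,1)$. If the equation is not normalized as in (1), then no bound $\operatorname{cond}(Q)\le\kappa$ with $\kappa>1$ excludes cycling, even for $n=5$.

### 4.2 Products

**Theorem 4.3** *There are absolute constants $C_0,n_0$ with the following property. Let $X$ have the form (1), with $p\ge2$ or $N_0\ne\emptyset$, and let $n_1\ge n_0$. Then the algorithm has a cycle of length three for some instance with $\operatorname{cond}(Q)\le1+C_0(n_1n_2)^{-1/4}$, where $n_2:=1$ if $p=1$.*

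**Proof.** Each block contributes one *base index* to $G$. Non-base indices that are not used below receive a zero row in $E$ and a large $c_i$, so that they stay active.

In a block of size $n_j\ge3$ with base $b$, choose disjoint sets $H,H'$ of non-base indices, each of size $M=\lfloor(n_j-1)/2\rfloor\ge n_j/4$. Put $h=(e_H-e_{H'})/\sqrt{2M}$. Suppose that, on $\{b\}\cup H\cup H'$,

$$-c-E\xi=T\bigl(f\,e_b+\varphi\,(e_H-e_{H'})\bigr)$$

with scalars $T>0$, $f$ and $\varphi$. Define the output of the block as $\sigma=h^T\xi/(\sqrt{2M}\,T)$. Solving (13) within the block gives Table 3, in which the last column assumes $\varphi>0$. In every row $|\xi_b|/T\le|f|+|\varphi|$.

| State | Inactive indices | $\lambda/T$ | $\sigma$ | Next state |
|---|---|---|---|---|
| full | $\{b\}\cup H\cup H'$ | $-\frac f{2M+1}$ | $\varphi$ | half, if $\lvert f\rvert<3\varphi$ |
| half | $\{b\}\cup H$ | $-\frac{f+M\varphi}{M+1}$ | $\frac{\varphi-f}{2(M+1)}$ | base, if $f>\varphi$ |
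| base | $\{b\}$ | $-f$ | $0$ | full, if $f<-\varphi$ |

Table 3: Response of one block.

*Case $n_2\ge3$.* We use this structure in the first two blocks, distinguished by subscripts. Put $\varepsilon=\sqrt8\,(M_1M_2)^{-1/4}$. We can then choose $T_1,T_2>0$ with

$$\varepsilon\sqrt{2M_1}\,T_1=4T_2,\qquad \varepsilon\sqrt{2M_2}\,T_2=4T_1.$$

Take

$$E=\varepsilon\bigl(e_{b_2}h_1^T+h_1e_{b_2}^T-e_{b_1}h_2^T-h_2e_{b_1}^T\bigr),$$

which has norm $\varepsilon$. On the indices used in block $j=1,2$, let

$$-c=T_j\bigl(2(-1)^je_{b_j}+e_{H_j}-e_{H_j'}\bigr).$$

Then

$$f_1=-2+4\sigma_2,\quad f_2=2-4\sigma_1,\quad\varphi_1=1-\frac{\varepsilon^2\xi_{b_2}}{4T_2},\quad\varphi_2=1+\frac{\varepsilon^2\xi_{b_1}}{4T_1}.$$

Consider the three pairs of states (full, base), (half, full) and (base, half). In each pair, at least one output does not depend on $f$. Hence $|f_j|=O(1+|\varphi_1|+|\varphi_2|)$, and therefore $\varphi_j=1+O(\varepsilon^2)$. Up to $O(\varepsilon^2)$, the values of $(f_1,f_2)$ in the three pairs are

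$$(-2,\,-2),\qquad\Bigl(2,\ 2+\frac2{M_1+1}\Bigr),\qquad\Bigl(-2-\frac2{M_2+1},\ 2\Bigr).$$

For large $n_1$, Table 3 shows that the three pairs follow each other cyclically.

*Case $n_2\le2$.* We use the structure in the first block only, with $T=1$ and $-c=-2e_b+e_H-e_{H'}$ there. If $n_2=1$, let $i$ be an index in $N_0$. If $n_2=2$, let $i$ be the non-base index of the second block, and put $c=0$ at its base. Define

$$\alpha^2=\frac{8n_2}{\sqrt{2M}},\qquad c_i=\frac{4n_2}\alpha,\qquad E=\alpha\bigl(e_i(e_b-h)^T+(e_b-h)e_i^T\bigr).$$

Then $\|E\|=\sqrt2\,\alpha=O(n_1^{-1/4})$.

Write $(-c-E\xi)_i=c_if'$. Let $\chi=1$ if $i\in I$ and $\chi=0$ otherwise. Then $\zeta_i$ has the sign of $f'$, and $\xi_i=\chi c_if'/n_2$. It follows that

$$f'=-1+2\sigma-\frac{\alpha^2\xi_b}{4n_2},\qquad f=-2-4\chi f',\qquad\varphi=1+\frac{4\chi f'}{\sqrt{2M}}.$$

Consider the states (full, $\chi=0$), (half, $\chi=1$) and (base, $\chi=0$). As $M\to\infty$ we have $\varphi\to1$, and $(f,f')$ tends to $(-2,1)$, $(2,-1)$ and $(-2,-1)$, respectively. By Table 3 these states form a cycle. ∎

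Theorems 3.5 and 4.3 prove (3). If $n_2$ is comparable to $n_1$, Theorem 3.3(a) shows that the factor $p^{-1/2}$ in (3) can be dropped.

## 5 Discussion

We have determined the equality constraints under which the infeasible active set method is always well defined. On none of them does it keep a termination condition $\operatorname{cond}(Q)\le\kappa$, $\kappa>1$, that is uniform in the size of the largest simplex. For a single simplex, the threshold is now known asymptotically, including its constant. For the other products, its distance from 1 is known up to a factor $O(\sqrt p)$ once $n_1$ is large.

The cause of the cycles is that the next active set is chosen with a multiplier that overshoots. This can be avoided at the cost of one projection per iteration. With the normalization $Q=\mathrm{Id}+E$, let $I^{k+1}$ be the support of the Euclidean projection $\pi^k$ of $z^k$ onto $X$. This is the known semismooth Newton method for the projected gradient residual, compare [12], and a standard contraction argument, as in [1], applies to it.

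Indeed, by (4), $\pi^k$ is the projection of $-d-Ex^k$ onto $X$, and the solution $x^*$ is the projection of $-d-Ex^*$. So $\|\pi^k-x^*\|\le\varepsilon\|x^k-x^*\|$. Moreover, $\pi^k$ and $x^{k+1}$ are the projections of $-d-Ex^k$ and $-d-Ex^{k+1}$ onto the same affine space. So $\|x^{k+1}-\pi^k\|\le\varepsilon\|x^{k+1}-x^k\|$. Together these give

$$\|x^{k+1}-x^*\|\le(\operatorname{cond}(Q)-1)\,\|x^k-x^*\|.$$

There are only finitely many possible iterates. The modified method therefore terminates for $\operatorname{cond}(Q)<2$ on every set of the form (1), in every dimension.

Our results concern the worst case, and they do not contradict the good behaviour on random polytopes reported in [10]. We have not bounded the number of iterations below the thresholds, and the sharp constants in (3) remain open.
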